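# A Short Proof of a Corrected Fixed-Point Theorem for Robust Demand-Side Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust demand-side management sets energy prices against the worst deviations from the announced loads. Zazo, Zazo and Valcarcel Macua compute these deviations with a projected iteration. Their main theorem states that the iteration is a contraction whose limit is a Nash equilibrium. In this paper we replace their proof by one derivative estimate and one use of the intermediate value theorem. The argument also shows that the printed statement has exceptions, which we determine exactly. We assume at least two users, a positive aggregate load and a positive error bound. The iteration then always converges, and with three or more users it contracts by a factor of at most 3/4. Its limit is an equilibrium if and only if an explicit inequality holds, which is the case whenever no user buys or sells more than the aggregate load. Without the projection, the iteration converges to an equilibrium from every feasible error vector with positive sum, with no further condition on the loads.

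**Index Terms.** Load management, robust analysis, game theory, contraction mappings.

## I. Introduction

Smart grids let users schedule consumption, generation and storage according to prices announced a day in advance. Actual demand departs from these schedules, and the supplier needs a price that covers the difference. In the model of Zazo, Zazo and Valcarcel Macua [1], this price is based on worst-case errors, which form a Nash equilibrium (NE) of a game with a shared quadratic constraint.

The computation of these errors rests on [1, Th. 5]. That theorem makes four assertions about a mapping $T$: a) it is a self-map, b) it is a contraction, c) its iterates converge to a unique fixed point, and d) this point is an NE. The original proof uses a lemma on normalized vectors, the geometry of ellipsoidal level sets, and a chain of feasibility problems.

Our proof needs two observations. First, the interaction matrix is a reflection plus a rank-one term, and normalization damps the latter. This bounds the derivative by an absolute constant. Second, the candidate equilibria lie on an explicit curve along which the norm increases, so exactly one of them meets the error bound.

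As printed, assertion b) can fail for two users, and assertion d) can fail when individual trades exceed the aggregate load. Under the standing assumptions of the model (at least two users, positive aggregate load and positive error bound), we prove each of the four assertions in every instance in which it is true.

### A. Related Work

The closest work is [1], which adds load errors to the day-ahead model of [2]. We take from it the game, its first-order conditions, the mapping and its domain, but we use none of its lemmas or theorems. We know of no other proof of its Theorem 5. Two steps of the original argument are incomplete: the Lipschitz constant obtained there equals one on the chosen halfspace, and the reformulated feasibility problem omits the fixed-point equation.

The authors of reference [3] study the equation $x=(Ax+a)/\|Ax+a\|$ for nonnegative $A$ and $a$ through Perron–Frobenius theory. In our setting $a$ may have negative entries, and the mapping includes a projection.

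The same equation arises when a quadratic function is optimized on a sphere. Its reduction to a monotone scalar equation, the secular equation, is classical [4], [5], and our curve is a reparametrization of that construction. Reference [6] shows that suitably initialized projected and conditional gradient methods solve the corresponding problem on a ball globally. That result is close to our projection-free variant, but it does not address contraction of $T$. For this variant we borrow the idea, familiar from [7], of measuring a normalized iteration in a metric of hyperbolic type.

Our contribution is therefore a direct proof of the theorem, with an explicit rate and its exact range of validity. Section II recalls the model. Section III states the results, and Section IV exhibits the two exceptions. The proofs are in the appendices, and Appendix A alone suffices for the main theorem.

## II. Smart Grid Model

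In this section we recall the game of [1] and reduce its equilibrium conditions to one vector equation. Vector norms are Euclidean and matrix norms are spectral.

### A. Demand-Side Model

There are $N\ge2$ users and finitely many time slots $h\in H$. User $n$ announces a load $l_n(h)$, which is negative for a sale, and deviates from it by $\delta_n(h)$. The aggregate load and the errors satisfy

$$L(h)=\sum_n l_n(h)>0,\qquad \|\delta(h)\|^2\le\alpha(h),$$

where $\alpha(h)>0$. Given $K_h>0$ and $\beta\ge0$, the cost of user $n$ is

$$f_n=\sum_{h\in H}\Big[K_h\big(L(h)+\mathbf 1^T\delta(h)\big)\big(l_n(h)+\delta_n(h)\big)+\beta\,\delta_n(h)^2\Big].$$

Each user minimizes, over the schedules $l_n\in\Omega_n$, the maximum of $f_n$ over the feasible errors $\delta_n$.

### B. Worst-Case Error Game

For fixed loads, the errors are determined by the game in which user $n$ maximizes

$$p_n=f_n-\sum_{h\in H}\lambda_h\delta_n(h)^2$$

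over $\delta_n\in\mathbb R^{|H|}$. The common multipliers must satisfy the complementarity condition [1, Eq. (12)]. Since $K_h+\beta>0$, it reads

$$\lambda_h\ge K_h+\beta,\qquad \|\delta(h)\|^2=\alpha(h). \tag{1}$$

This game separates over the slots. We fix $h$, drop it from the notation, and write $x=\delta(h)$ and $l=(l_n(h))_n$. We also set

$$r=\sqrt\alpha,\quad m=N-1,\quad e=\mathbf 1/\sqrt N,\quad a=L\mathbf 1+l,\quad A=Nee^T-I.$$

Decompose $a=ce+b$ with $b\perp e$, so that $c=(N+1)L/\sqrt N>0$. The vector $y(x)=a+Ax$ then satisfies

$$e^Ty(x)=c+m\,e^Tx. \tag{2}$$

Put $\mu=2(\lambda-K-\beta)/K$, so that the inequality in (1) becomes $\mu\ge0$. The first and second derivatives of $p_n$ with respect to $x_n$ are $K(y_n(x)-\mu x_n)$ and $-K\mu\le 0$. By concavity, $x$ is an NE for some $\lambda$ satisfying (1) if and only if

$$y(x)=\mu x\ \text{ for some }\mu\ge0,\qquad \|x\|=r. \tag{3}$$

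We call such an $x$ an *equilibrium*.

## III. Worst-Case Analysis of the Load Errors

### A. Fixed-Point Mapping

The mapping of [1, Eq. (17)] is

$$T=\Pi_X\circ F,\qquad F(x)=r\,\frac{y(x)}{\|y(x)\|},$$

where $\Pi_X$ is the Euclidean projection onto a region $X$. By (2), the linear inequality that defines this region in [1, Eq. (18)] describes the halfspace

$$Z=\Big\{x:\ \mathbf 1^Tx+\tfrac1m\mathbf 1^Ta\ge r\sqrt N\Big\}=\{x:\ e^Ty(x)\ge mr\}.$$

The displayed definition in [1] gives $X=Z\cap\mathbb R^N_+$, whereas the projection formula there corresponds to $X=Z$. We treat both choices together. In either case $X$ is closed and convex, and contains $re$ in its interior.

To state when the fixed point is an equilibrium, define for $s\ge0$

$$\xi(s)=\frac{s\,(a+Nse)}{c+Ns}=se+\frac{s}{c+Ns}\,b, \tag{4}$$

and let

$$s_0=\max\Big\{0,\ r-\frac cm,\ -\frac{\min_n a_n}{\sqrt N}\Big\},$$

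where the last entry is omitted if $X=Z$.

**Theorem 1.** *Let $N\ge2$, $L>0$ and $r>0$. For either choice of $X$:*

*a) $T$ is a well-defined mapping of $X$ into itself.*

*b) If $N\ge3$, then $T$ is a contraction with factor $\frac{N}{2(N-1)}\le\frac34$. If $N=2$, it is a contraction if and only if $re-Aa\notin X$.*

*c) $T$ has a unique fixed point $x^\ast\in X$, and the iteration $x^{k+1}=T(x^k)$ converges to it from every $x^0\in X$.*

*d) The point $x^\ast$ is an equilibrium if and only if*

$$\|\xi(s_0)\|\le r. \tag{5}$$

*Condition (5) holds whenever $|l_n|\le L$ for all $n$, and in particular for nonnegative loads. If it fails, $X$ contains no equilibrium.*

*Proof.* See Appendix A. ∎

The conditions in b) and d) are absent from [1, Th. 5]. They are necessary as well as sufficient, so neither can be weakened.

### B. Projection-Free Algorithm

When (5) fails, the region $X$ excludes the point that the algorithm is meant to find. All four assertions hold without exceptions if we remove the projection and change the metric. Let

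$$B=\{x:\ \|x\|\le r,\ e^Tx>0\},\qquad d(x,z)=\inf_\gamma\int_0^1\frac{\|\gamma'(t)\|}{e^T\gamma(t)}\,dt,$$

where $\gamma$ ranges over the piecewise smooth paths in $B$ from $x$ to $z$. The integral is the length of $\gamma$ in the Poincaré halfspace. The set $B$ contains the starting point $re$ of [1, Alg. 1].

**Theorem 2.** *Let $N\ge2$, $L>0$ and $r>0$, and put $q=mr/(c+mr)<1$. Then:*

*a) $F$ maps $B$ into itself.*

*b) $d(F(x),F(z))\le q\,d(x,z)$ for all $x,z\in B$.*

*c) $F$ has a unique fixed point $\hat x\in B$. Its iterates from any $x^0\in B$ satisfy $\|x^k-\hat x\|\le r\,q^k d(x^0,\hat x)$.*

*d) The point $\hat x$ is an equilibrium, and it equals $x^\ast$ whenever (5) holds.*

*Proof.* See Appendix B. ∎

The same construction gives a variational solution of the full min-max game, that is, a solution with common multipliers. This is the existence statement of [1, Th. 4b].

**Corollary 1.** *Let the sets $\Omega_n$ be nonempty, convex and compact, and let $L(h)>0$ for all feasible loads and all $h$. Then there are loads $l^\ast$, errors $\delta^\ast$ and multipliers satisfying (1) with the following property. For every $n$, with the other users fixed, $(l_n^\ast,\delta_n^\ast)$ is a saddle point of $p_n$, and also of $f_n$ under the error constraints.*

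*Proof.* See Appendix B. ∎

## IV. Numerical Examples

In this section we show that both exceptions in Theorem 1 occur. The computations are exact and apply to both choices of $X$.

### A. Two Users Without Contraction

Let $l=(1,1)$ and $\alpha=32$. Then $a=(3,3)$ and $Z=\{x_1+x_2\ge2\}$. For $|t|\le1$, the point $z_t=(1+t,1-t)$ and its image

$$F(z_t)=\frac{4}{\sqrt{16+t^2}}\,(4-t,\,4+t)$$

both belong to $X$. Therefore

$$\frac{\|T(z_t)-T(z_{-t})\|}{\|z_t-z_{-t}\|}=\frac4{\sqrt{16+t^2}}\longrightarrow1\qquad(t\to0),$$

and $T$ is not a contraction.

### B. Three Users Without an Equilibrium in the Region

Let $l=(11,-5,-5)$ and $\alpha=16$, so that $L=1$ and $a=(12,-4,-4)$. The vector $x=(4,0,0)$ satisfies $a+Ax=3x$ and $\|x\|=r$. It is therefore an equilibrium, and Appendix A shows that no other equilibrium can lie in $X$. However, membership in $Z$ requires $\mathbf 1^Tx\ge4\sqrt3-2>4$. Thus the iterates of $T$ converge to a point that is not an equilibrium, while those of $F$, started in $B$, converge to $(4,0,0)$.

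## V. Conclusion

We derived the fixed-point theorem of [1], with its necessary corrections, from a derivative bound and a monotone scalar equation. For three or more users the contraction factor is at most $3/4$, and the limit is an equilibrium exactly under condition (5). The projection-free iteration on $B$ needs no such condition. These convergence results concern the computation of the errors for fixed loads. We make no claim about the outer loop of [1, Alg. 1].

## Appendix A

We use two textbook facts. The projection onto a nonempty closed convex set is 1-Lipschitz. A contraction of a nonempty complete metric space has a unique fixed point, to which all its orbits converge (Banach's theorem).

*Proof of Theorem 1.*

**Part a).** On $X$ we have $e^Ty\ge mr>0$, so $y\neq0$ and $F$ is smooth near $X$. The projection takes its values in $X$.

**Parts b) and c) for $N\ge3$.** Fix $x\in X$. Let $\theta$ be the angle between $y=y(x)$ and $e$, and let $P=I-yy^T/\|y\|^2$ be the orthogonal projector onto $y^\perp$. Then

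$$F'(x)=\frac r{\|y\|}\,PA,\qquad \|Pe\|=\sin\theta,\qquad \frac r{\|y\|}\le\frac{\cos\theta}{m}, \tag{6}$$

where the last inequality restates $x\in Z$. Now write

$$A=(N-2)\,ee^T+(2ee^T-I).$$

The second term is an orthogonal matrix, so $\|PA\|\le(N-2)\sin\theta+1$. Since $\sin\theta\cos\theta\le\frac12$,

$$\|F'(x)\|\le\frac{(N-2)\sin\theta\cos\theta+\cos\theta}{N-1}\le\frac{N}{2(N-1)}.$$

As $X$ is convex, this number is a Lipschitz constant for $F$ on $X$, and hence for $T$. It is at most $3/4$ when $N\ge3$, and Banach's theorem gives c). The case $N=2$ is treated at the end.

**Part d).** Suppose that $s=e^Tx>0$. The equation $y(x)=\mu x$ reads

$$(\mu+1)\,x=a+Nse.$$

Multiplying by $e^T$ gives $\mu+1=(c+Ns)/s$, and therefore $x=\xi(s)$. Conversely, $e^T\xi(s)=s$, and $\xi(s)$ solves the equation with $\mu=m+c/s>0$. By (4),

$$\|\xi(s)\|^2=s^2+\Big(\frac s{c+Ns}\Big)^2\|b\|^2,$$

which increases continuously and strictly from $0$ to $\infty$. Hence there is exactly one $\hat s>0$ with $\|\xi(\hat s)\|=r$. The point $\hat x=\xi(\hat s)$ is the only equilibrium with $e^Tx>0$, and it satisfies $F(\hat x)=\hat x$.

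Any equilibrium in $X$ has $\mu\,e^Tx=e^Ty>0$ with $\mu\ge0$, so it equals $\hat x$. Conversely, if $\hat x\in X$, then $T(\hat x)=\hat x$, and c) gives $x^\ast=\hat x$. By (2) and (4), $\hat x\in Z$ means $\hat s\ge r-c/m$, and $\hat x\ge0$ means $a_n+\sqrt N\hat s\ge0$ for all $n$. Consequently

$$x^\ast\text{ is an equilibrium}\iff\hat x\in X\iff\hat s\ge s_0\iff\|\xi(s_0)\|\le r,$$

and if these conditions fail, $X$ contains no equilibrium.

Finally, let $|l_n|\le L$ for all $n$. Then $a\ge0$. Since $b$ is the component of $l$ orthogonal to $e$, we also have $\|b\|\le\|l\|\le\sqrt N L\le c$. Thus (4) gives

$$r=\|\xi(\hat s)\|\le\hat s+\|b\|/N\le\hat s+c/m,$$

so that $\hat s\ge s_0$.

**Parts b) and c) for $N=2$.** Here $A$ swaps the two coordinates, so (6) gives $\|F'(x)\|=r/\|y(x)\|$. On $X$ we have $\|y\|\ge e^Ty\ge r$. The equality $\|y\|=r$ holds only for $y=re$, that is, at $x^\circ=re-Aa$. Integrating $F'$ along a segment therefore yields $\|T(x)-T(z)\|<\|x-z\|$ for all distinct $x,z\in X$.

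Edelstein's theorem [8] states that a self-map of a nonempty compact metric space that strictly decreases all nonzero distances has a unique fixed point, to which all its orbits converge. We apply it to the compact set $\Pi_X(\{\|x\|=r\})\subset X$, which contains $T(X)$, and obtain c).

If $x^\circ\notin X$, the minimum of $\|y\|$ on the closed set $X$ is attained and exceeds $r$, so $T$ is a contraction. If $x^\circ\in X$, then $T=F$ near $x^\circ$, because $F(x^\circ)=re$ is interior to $X$. Along interior points of $X$ tending to $x^\circ$ we get $\|T'\|\to1$, so $T$ is not a contraction. ∎

## Appendix B

*Proof of Theorem 2.* Let $x\in B$ and $s=e^Tx\in(0,r]$. By (2), $y\ne0$ and $e^TF(x)=r(c+ms)/\|y\|>0$, which proves a). Since $\|A\|=m$, the formula for $F'$ in (6) gives $\|F'(x)\|\le rm/\|y\|$. Hence

$$\frac{\|F'(x)\|}{e^TF(x)}\le\frac m{c+ms}\le\frac q{e^Tx}.$$

Thus $F$ multiplies the length of every path in $B$ by at most $q$, which proves b).

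The distance $d$ is finite because $B$ is convex, and $\|x-z\|\le r\,d(x,z)$ because $e^T\gamma\le r$. The equilibrium $\hat x$ of Appendix A lies in $B$ and is fixed by $F$. Applying b) repeatedly with $z=\hat x$ gives the estimate in c), and with it uniqueness. Part d) was shown in Appendix A. ∎

*Proof of Corollary 1.* Here $l$ denotes the schedules of all users over all slots. Let $\hat\delta(l)$ collect the points $\hat x$ of the slots. It is continuous in $l$, because $\|\xi(s)\|$ is jointly continuous in $(s,l)$ and strictly increasing in $s$.

The strictly convex function $f_n(\cdot,l_{-n},\hat\delta(l))$ has a unique minimizer $R_n(l)$ on $\Omega_n$. By compactness and uniqueness, $R_n$ is continuous. Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point. It provides $l^\ast$ with $R_n(l^\ast)=l_n^\ast$ for all $n$.

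Take $\delta^\ast=\hat\delta(l^\ast)$, with the multipliers given by (3). Then $l_n^\ast$ minimizes both $f_n$ and $p_n$, whose difference does not depend on the loads, and $\delta_n^\ast$ maximizes $p_n$. The error constraints are active, so every feasible unilateral change satisfies $\delta_n(h)^2\le\delta_n^\ast(h)^2$ for all $h$. Such a change cannot increase $f_n=p_n+\sum_h\lambda_h\delta_n(h)^2$. ∎
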